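\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
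\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bhp}{\hat{\bp}}
\renewcommand{\phi}{\varphi}
\newcommand{\bphi}{\bm{\phi}}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\RR}{RR}

\allowdisplaybreaks

\title{Tight Bounds for Anonymized Histograms\\ without a Common Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An \emph{anonymized histogram} lists the counts of a dataset in sorted order. For constant $\eps$, a curator who holds the data of all $n$ users can release it with $\eps$-differential privacy (DP) and expected $\ell_1$-error $\Theta(\sqrt n)$. We determine the optimal error when the users are divided among $K$ curators who do not trust one another.

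For every $K$, the optimal error is $\min\{n,\sqrt n/\lambda_\eps^K\}$ up to polylogarithmic factors. The base $\lambda_\eps\in(0,1)$ is the value of an extremal problem for characteristic functions. It behaves like $\eps/\pi$ for small $\eps$ and like $1-4e^{-\eps}$ for large $\eps$. Once $K$ exceeds a constant multiple of $\log n$, we determine the error up to a constant factor: it is $\Theta(\min\{n,n\sqrt{K/\log^3 n}\})$. In particular, error $o(n)$ is achievable if and only if $K=o(\log^3 n)$.

Our algorithms are non-interactive and $\eps$-DP. Our lower bounds hold for any number of rounds, and for $(\eps,\delta)$-DP with $\delta\le n^{-1.1}$.
\end{abstract}

\section{Introduction}

Suppose that each of at most $n$ users holds one bucket from a universe $[B]:=\{1,\dots,B\}$, and let $x_b$ be the number of users who hold $b$. Sorting the counts $x_1,\dots,x_B$ in non-increasing order gives the \emph{anonymized histogram} $\bp=(p_1,p_2,\dots)$. Degree sequences of graphs~\cite{HRMS10} and password frequency lists~\cite{BDB16} have this form, and estimators of symmetric properties of distributions take it as their input~\cite{Sur19}. The task is to release an estimate $\bhp$ with small expected error $\E\|\bhp-\bp\|_1$ under \emph{differential privacy (DP)}.

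\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
Two datasets are neighbors if they differ by the presence of one user. A randomized map $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

The problem is well understood in the \emph{central model}, where one curator sees all the data. Blocki et al.~\cite{BDB16} achieved error $O(\sqrt n)$ for constant $\eps$. The work of Ald\`a and Simon~\cite{AS18}, Suresh~\cite{Sur19} and Manurangsi~\cite{Man22} then led to matching upper and lower bounds, including the dependence on $\eps$. In the non-interactive \emph{local model}, where there is no curator, the error is $\Omega(n)$~\cite{CGKM21}. Manurangsi~\cite{Man22} asked what is possible in models that lie between the two. Ghazi et al.~\cite{GKKM22} obtained error $\tilde O(\sqrt n)$ in the pan-private and shuffle models, by post-processing a histogram to which Geometric noise has been added once.

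In both of these models, all users still rely on a single entity, either the streaming algorithm or the shuffler. Often there is no such entity. Several websites may want the frequency list of their combined passwords, or several publishers may want to know how many people saw an advertisement a given number of times in total~\cite{KWS20}. Each organization is trusted with its own records and with no others. This is the standard \emph{multi-party model} of DP~\cite{BNO08,MMP10,Vad17}.

\begin{definition}[Multi-Party DP]\label{def:model}
Party $j\in[K]$ holds a histogram $\bx^j\in\Z_{\ge0}^B$, and $\bp$ is the anonymized histogram of $\bx=\bx^1+\dots+\bx^K$. In a \emph{protocol}, the parties take turns broadcasting messages, and the output $\bhp$ is computed from the transcript. The protocol is $(\eps,\delta)$-DP if the transcript is $(\eps,\delta)$-DP with respect to adding or removing one user at one party.\footnote{Private channels do not help when each party has to be protected against the coalition of all the others, because this coalition sees every message.} Its \emph{error} is the maximum of $\E\|\bhp-\bp\|_1$ over inputs with at most $n$ users in total.
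\end{definition}

We write $\err_{\eps,\delta}(n,K)$ for the smallest error that is achievable for every universe size $B$. The case $K=1$ is the central model, and $K=n$ includes the local model. Privacy here is information-theoretic. Against computationally bounded adversaries, the parties could use cryptography to simulate a single curator.

Little was known between the two ends. A \emph{labeled} count can be estimated with error $O(\sqrt K)$ by summing the parties' noisy counts (see~\cite{HQYC21}), which might suggest that additional parties are cheap. The known evidence to the contrary concerns restricted protocols. Private sketches for distinct counting lose accuracy when many of them are merged~\cite{DLB19,HTC23}. Estimating a joint moment becomes exponentially harder in the number of components if every entry has to pass through its own randomizer~\cite{AG23}. For general protocols, there are lower bounds of order $\sqrt n$ for the two-party inner product~\cite{MMP10,HMST22}, and randomized response is optimal when each party holds a single bit~\cite{KOV14}. For anonymized histograms with $K=n^{o(1)}$ parties, we are not aware of any published lower bound beyond the central one.

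\section{Our Contributions}

We determine the optimal error for every number of parties. Throughout, $\eps>0$ is an arbitrary constant, hidden constants may depend on $\eps$ but not on $K$, and $n$ is sufficiently large.

Let $\cL_\eps$ be the set of probability distributions $\mu$ on $\Z$ with $\mu(z)\le e^\eps\mu(z\pm1)$ for all $z$. These are the noise distributions that make a count $\eps$-DP. Write $\chi_\mu(\theta):=\sum_z\mu(z)e^{\ii\theta z}$ and define
\begin{align}\label{eq:lambda}
\lambda_\eps(\theta):=\sup_{\mu\in\cL_\eps}|\chi_\mu(\theta)|,\qquad \lambda_\eps:=\inf_{\theta\in[-\pi,\pi]}\lambda_\eps(\theta).
\end{align}
Thus $\lambda_\eps(\theta)$ is the largest fraction of a signal of frequency $\theta$ that can survive private noise.

\begin{theorem}\label{thm:main}
There is a constant $C=C(\eps)$ such that the following holds for all $0\le\delta\le n^{-1.1}$.
\begin{enumerate}
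\item For every $K\ge1$, $\err_{\eps,\delta}(n,K)=\tilde\Theta\left(\min\left\{n,\sqrt n/\lambda_\eps^K\right\}\right)$, where $\tilde\Theta$ hides a fixed power of $\log n$.
\item For every $K\ge C\log n$, $\err_{\eps,\delta}(n,K)=\Theta\left(\min\left\{n,n\sqrt{K/\log^3n}\right\}\right)$.
\end{enumerate}
\end{theorem}

So there are two thresholds. In the \emph{few-party regime}, the error grows geometrically with ratio $1/\lambda_\eps$, until it reaches $n^{1-o(1)}$ at
\[
K^*:=\frac{\ln n}{2\ln(1/\lambda_\eps)}.
\]
In the \emph{many-party regime}, it grows like $\sqrt K$, from $n/\log n$ up to $n$. With $\log^3n$ curators, no protocol beats the all-zero output by more than a constant factor, even though each curator may be trusted by $n^{1-o(1)}$ users. Interaction and approximate DP do not improve either rate. Table~\ref{table:summary} lists the four bounds that make up Theorem~\ref{thm:main}.

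\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Parties & Bounds & Previous Work & This Paper & Ref.\\
\hline
$K\le K^*$ & Upper & $O(\sqrt n)$ for $K=1$ \cite{BDB16} & $O(\sqrt n\,\lambda_\eps^{-K}\log^5n)$ & Thm.~\ref{thm:few-alg}\\
(Few) & Lower & $\Omega(\sqrt n)$ \cite{Sur19,Man22} & $\Omega(\sqrt n\,\lambda_\eps^{-K}/\log^3n)$ & Thm.~\ref{thm:few-lb}\\
\hline
$C\log n\le K\le\log^3n$ & Upper & $O(n)$ (trivial) & $O(n\sqrt{K/\log^3n})$ & Thm.~\ref{thm:many-alg}\\
(Many) & Lower & $\Omega(\sqrt n)$ \cite{Sur19,Man22} & $\Omega(n\sqrt{K/\log^3n})$ & Thm.~\ref{thm:many-lb}\\
\hline
\end{tabular}
\caption{Expected $\ell_1$-error for constant $\eps$. For $K\ge\log^3n$ the error is $\Theta(n)$. This was previously known for non-interactive protocols with $K=n$~\cite{CGKM21}.}
\label{table:summary}
\end{table}

We do not have a closed form for $\lambda_\eps$. Appendix~\ref{app:lambda} proves the following estimates, which are sharp in both the high-privacy and the low-privacy limit.

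\begin{proposition}\label{prop:lambda}
For every $\eps>0$,
\[
\max\left\{\tanh^2(\eps/2),\ \tfrac2\pi\tanh(\eps/2)\right\}\le\lambda_\eps\le\frac{e^\eps-1}{e^\eps+2}.
\]
Moreover, $\lambda_\eps=(1+o(1))\,\eps/\pi$ as $\eps\to0$, and $1-\lambda_\eps=(4+o(1))e^{-\eps}$ as $\eps\to\infty$.
\end{proposition}

Neither of the two standard mechanisms predicts this base. Randomized response on bits suggests $\tanh(\eps/2)$, which is strictly larger than $\lambda_\eps$ and hence unattainable. Geometric noise is universally optimal for a single count~\cite{GRS12}, but using it in our algorithm gives the base $\tanh^2(\eps/2)$. For small $\eps$, this tolerates only about half as many parties as the optimal noise.

\subsection{Proof Overview}

\paragraph{Algorithm for the Few-Party Regime.}
Suppose that every party adds noise from $\mu$ to its count of bucket $b$, and let $C_b$ be the sum of the results. Then $e^{\ii\theta C_b}/\chi_\mu(\theta)^K$ is an unbiased estimate of $e^{\ii\theta x_b}$. Different frequencies call for different noise distributions. We therefore assign one public random frequency to each bucket, and the parties spend almost all of their privacy budget on the best noise for that frequency. The rest of the budget locates $x_b$ in a short window. Fourier inversion in this window yields unbiased estimates of the indicators $\ind[x_b\ge r]$, which we aggregate as in~\cite{GKKM22}.

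\paragraph{Lower Bound for the Few-Party Regime.}
Take the worst frequency $\theta$ and give the parties independent counts from a slowly varying distribution. Given the transcript, the $K$ counts of a bucket are still independent, and privacy forces their posteriors to be close to $\cL_\eps$. The posterior mean of $e^{\ii\theta x_b}$ is then at most about $\lambda_\eps^K$. The difficulty is to show that $N$ such posterior means add up to about $\sqrt N\lambda_\eps^K$ rather than $N\lambda_\eps^K$. A party can process all of its buckets jointly, so the parties might use interaction to align these means.

We rule this out in Lemma~\ref{lem:sum}, which holds for all protocols and loses nothing in the number of rounds. The posterior mean of $\sum_be^{\ii\theta x_b}$ is a martingale. A party can move it only by revealing information in one direction, and this direction is set by the other parties. They could try to steer it to where the party's posterior variance is large. To prevent this, we reveal a random $1/K$ fraction of the counts, in the analysis only. This bounds the average posterior variance in every fixed direction. Since the protocol does not see which counts were revealed, it cannot find the exceptional directions. Reducing correlations by revealing random side information is a known device~\cite{Mon08,EM22}; the point here is to use it along the rounds of a protocol.

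\paragraph{Algorithm for the Many-Party Regime.}
With many parties, the high frequencies are lost. Geometric noise still lets us estimate $\sum_b(1-e^{-tx_b})$ for $t\lesssim\sqrt{\log n/K}$, and we output the anonymized histogram that fits these estimates best. As in work on estimating sorted distributions~\cite{HJW18}, the analysis comes down to approximating Lipschitz functions by polynomials. Two features of counts improve the approximation. They are non-negative, so small counts lie near an endpoint, where polynomials have finer resolution. They are also integers, so the smallest $m\approx\sqrt{\log^3n/K}$ values can be interpolated exactly. The resulting error is $O(n/m)$.

\paragraph{Lower Bound for the Many-Party Regime.}
We use moment matching (cf.~\cite{WY19,CGKM21}). We construct a distribution on even counts and one on odd counts that have mean $O(m)$, agree in $\Theta(\log n)$ moments, and are supported below $O(\sqrt{K\log n})$. They come from an $m$-fold convolution of a variant of \v Spalek's dual polynomial for OR~\cite{Spa08}. If the users of each bucket are scattered among the parties, no private protocol can tell whether $\Theta(n/m)$ counts are all even or all odd.

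\section{Notations and Preliminaries}

Logarithms written $\log$ are in base 2, and $(a)_+:=\max\{a,0\}$. Superscripts index parties and subscripts index buckets. For a complex random variable, $\Var Z:=\E|Z-\E Z|^2$. The Geometric distribution $\Geo(e^{-\eps})$ has mass proportional to $e^{-\eps|z|}$ at $z\in\Z$, so it belongs to $\cL_\eps$.

\subsection{Integer Partition}

We view anonymized histograms as integer partitions padded with zeros, and write $\cI_{\le n}$ for those of size at most $n$. Let $\phi_{\ge r}(\bp):=|\{i:p_i\ge r\}|$ and $\bphi_\ge(\bp):=(\phi_{\ge r}(\bp))_{r\in[n]}$.

\begin{observation}[\cite{Sur19}]\label{obs:cum}
For all $\bp,\bq\in\cI_{\le n}$, we have $\|\bp-\bq\|_1=\|\bphi_\ge(\bp)-\bphi_\ge(\bq)\|_1$.
\end{observation}

\subsection{Reducing the Number of Buckets}\label{sec:hash}

\begin{lemma}[{\cite[Lemmas 14 and 15]{GKKM22}}]\label{lem:hash}
For $\bp\in\cI_{\le n}$, let $\bp^{red}$ be the anonymized histogram obtained after mapping the buckets to $[5n]$ by a uniformly random function, and let $\Gamma(\bp):=\E\,\bphi_\ge(\bp^{red})$. Then, for all $\bp,\bq\in\cI_{\le n}$,
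\[
\|\bp-\bq\|_1\le4\|\Gamma(\bp)-\Gamma(\bq)\|_1\quad\text{and}\quad\E\|\bphi_\ge(\bp^{red})-\Gamma(\bp)\|_1=O(\sqrt n\log n).
\]
\end{lemma}

The parties can apply a public random hash function locally, which preserves the neighboring relation. Given an estimate $\bhp^{red}\in\cI_{\le n}$ of $\bp^{red}$, they output the $\bq\in\cI_{\le n}$ that minimizes $\|\Gamma(\bq)-\bphi_\ge(\bhp^{red})\|_1$. Its error is at most $8\,\E\|\bhp^{red}-\bp^{red}\|_1+O(\sqrt n\log n)$. The additive term is dominated by both of our upper bounds, so both algorithms will assume that $B=5n$.

\subsection{Protocols}

A protocol has an arbitrary finite number of rounds, and its messages come from a countable set. The parties speak in a fixed order, and empty messages are allowed. Public coins are treated as a message of the first party. The distribution of each message depends only on the earlier messages and on the input of the speaker. Let $\Pi$ denote the transcript and $\Pi_{\le t}$ its first $t$ messages. For a partial transcript $\tau$ of length $t$, let $a_j(\tau,\bx^j)$ be the product of the conditional probabilities of the messages of party $j$. Then
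\begin{align}\label{eq:rect}
\Pr[\Pi_{\le t}=\tau\mid\bx^1,\dots,\bx^K]=\prod_{j\in[K]}a_j(\tau,\bx^j).
\end{align}
Bayes' rule gives the following standard consequence.

\begin{fact}\label{fact:product}
If the inputs of the parties are independent, then they remain independent given $\Pi_{\le t}$. The posterior of the input of party $j$ is proportional to its prior times $a_j(\Pi_{\le t},\cdot)$. In particular, it changes only when party $j$ speaks.
\end{fact}

Parties with empty inputs can be simulated by any other party, so $\err_{\eps,\delta}(n,K)$ is non-decreasing in $K$. In particular, the central lower bound applies for every $K$. It needs at most $n$ buckets, and we take $B=n$ in our lower bounds.

\begin{lemma}[{\cite[Appendix C]{Man22}}]\label{lem:central}
For $\delta<0.9$, every $(\eps,\delta)$-DP algorithm has error $\Omega(\sqrt n/e^\eps)$ on $\cI_{\le n}$.
\end{lemma}

\subsection{Distributions Close to $\cL_\eps$}

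We measure how far a distribution $\mu$ on $\Z$ is from $\cL_\eps$ by
\[
\viol_\eps(\mu):=\sum_{z\in\Z}\ \sum_{s=\pm1}\big(\mu(z)-e^\eps\mu(z+s)\big)_+.
\]
The next lemma is proved in Appendix~\ref{app:lambda}.

\begin{lemma}\label{lem:robust}
For all $\eps,\eta>0$, all $\theta$ and every distribution $\mu$ on $\Z$,
\[
|\chi_\mu(\theta)|\le\lambda_\eps(\theta)+2\viol_\eps(\mu)/\eps\qquad\text{and}\qquad\lambda_{\eps+\eta}(\theta)\le\lambda_\eps(\theta)+4\eta/\eps.
\]
\end{lemma}

\section{Algorithm in the Few-Party Regime}

Set $\eta:=\eps/(2K)$, $W:=K\lceil5\ln n/\eta\rceil$ and $\lambda':=(1-\frac1{2K})\lambda_{\eps-\eta}$. By~\eqref{eq:lambda}, for each $\theta$ we can fix a distribution $\mu_\theta\in\cL_{\eps-\eta}$ with $|\chi_{\mu_\theta}(\theta)|\ge\lambda'$. The protocol is Algorithm~\ref{alg:few}, in which an empty sum is zero.

\begin{algorithm}
\caption{FewParties$_{\eps,n}(\bx^1,\dots,\bx^K)$}\label{alg:few}
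\begin{algorithmic}[1]
\FOR{each bucket $b\in[5n]$}
\STATE Publicly draw $\theta_b$ uniformly from $\{2\pi k/(2W+1):-W\le k\le W\}$.
\STATE Each party $j$ broadcasts $A_b^j\leftarrow x_b^j+\Geo(e^{-\eta})$ and $C_b^j\leftarrow x_b^j+Z_b^j$, where $Z_b^j\sim\mu_{\theta_b}$.
\STATE $A_b\leftarrow\sum_jA_b^j$ and $C_b\leftarrow\sum_jC_b^j$.
\STATE For $r\in[n]$, let $\hat\phi_{b,r}\leftarrow1$ if $r\le A_b-W$, and otherwise
$\displaystyle\hat\phi_{b,r}\leftarrow\mathrm{Re}\sum_{z=r}^{A_b+W}\frac{e^{\ii\theta_b(C_b-z)}}{\chi_{\mu_{\theta_b}}(\theta_b)^K}$.
\ENDFOR
\STATE $\hat{\bphi}\leftarrow(\sum_b\hat\phi_{b,r})_{r\in[n]}$.
\RETURN $\argmin_{\bq\in\cI_{\le n}}\|\bphi_\ge(\bq)-\hat{\bphi}\|_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few-alg}
For every $K\le n$, Algorithm~\ref{alg:few} is $\eps$-DP and has error $O(K^3\log^2n\cdot\sqrt n/\lambda_\eps^K)$.
\end{theorem}

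For $K\le K^*$ this is the upper bound in the first part of Theorem~\ref{thm:main}. For larger $K$, that bound is met by the all-zero output.

\begin{proof}
\textbf{Privacy Analysis.} One user changes one count $x_b^j$ by one. This changes the probability of any value of $A_b^j$ by a factor of at most $e^\eta$, and that of any value of $C_b^j$ by a factor of at most $e^{\eps-\eta}$. All noise is independent given the frequencies, so the transcript is $\eps$-DP.

\medskip\noindent\textbf{Utility Analysis.} Lemma~\ref{lem:robust} gives $\lambda_\eps\le\lambda_{\eps-\eta}+4/K$. Since $\lambda_{\eps-\eta}\ge\lambda_{\eps/2}>0$, it follows that $(\lambda')^{-K}=O(\lambda_\eps^{-K})$.

Each Geometric variable exceeds $W/K$ in absolute value with probability at most $2n^{-5}$. Hence $|A_b-x_b|\le W$ for all $b$, except with probability $O(n^{-3})$. The error never exceeds $2n$, so the exceptional event contributes $o(1)$. From now on we condition on values $A_b$ with $|A_b-x_b|\le W$.

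For any integer $z$ with $|z-A_b|\le W$, we have $|x_b-z|\le2W$. Averaging first over the noise and then over $\theta_b$,
\[
\E\left[\frac{e^{\ii\theta_b(C_b-z)}}{\chi_{\mu_{\theta_b}}(\theta_b)^K}\right]=\E\left[e^{\ii\theta_b(x_b-z)}\right]=\ind[x_b=z].
\]
Thus $\E\hat\phi_{b,r}=\ind[x_b\ge r]$ for every $r$. The estimate $\hat\phi_{b,r}$ is deterministic unless $A_b-W<r\le A_b+W$. In that case $|x_b-r|\le2W$, and orthogonality of the characters gives
\[
\Var\hat\phi_{b,r}\le(\lambda')^{-2K}\,\E\Big|\sum_{z=r}^{A_b+W}e^{-\ii\theta_bz}\Big|^2\le(2W+1)(\lambda')^{-2K}.
\]
Let $N_r:=|\{b:|x_b-r|\le2W\}|$. Then $\sum_rrN_r\le\sum_b(4W+1)(x_b+2W)=O(nW^2)$. Therefore
\begin{align*}
&\E\|\bhp-\bp\|_1\\
(\text{Observation~\ref{obs:cum} and the choice of }\bhp)\quad&\le2\,\E\|\hat{\bphi}-\bphi_\ge(\bp)\|_1\\
(\text{Independence of the buckets})\quad&\le O(\sqrt W\lambda_\eps^{-K})\sum_{r\in[n]}\sqrt{N_r}\\
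(\text{Cauchy--Schwarz})\quad&\le O(\sqrt W\lambda_\eps^{-K})\Big(\sum_{r\in[n]}\frac1r\Big)^{1/2}\Big(\sum_{r\in[n]}rN_r\Big)^{1/2}\\
&=O\big(W^{3/2}\lambda_\eps^{-K}\sqrt{n\log n}\big).
\end{align*}
The claim follows from $W=O(K^2\log n)$.
\end{proof}

\section{Lower Bound in the Few-Party Regime}

\begin{theorem}\label{thm:few-lb}
For every $K\ge1$ and $\delta\le1/n$, every $(\eps,\delta)$-DP protocol for $K$ parties has error $\Omega(\min\{n,\sqrt n/\lambda_\eps^K\}/\log^3n)$.
\end{theorem}

By monotonicity in $K$, we assume that $K\le\lceil K^*\rceil=O(\log n)$. Fix $\theta\in[-\pi,\pi]$ with
\begin{align}\label{eq:theta}
\lambda_\eps(\theta)\le\lambda_\eps+\frac{1-\lambda_\eps}{2K}.
\end{align}
In this section, let $\eta:=\eps/K$ and $L:=\lceil\ln n/\eta\rceil$. Let $\rho$ be the distribution on $\{0,\dots,2L\}$ with $\rho(z)$ proportional to $e^{-\eta|z-L|}$. Note that $\rho(0)=\rho(2L)\le1/n$.

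The two lemmas below concern the following experiment. Let $I$ be a set of buckets. The counts $X_b^j$ for $b\in I$ and $j\in[K]$ are drawn independently from $\rho$, and the counts outside $I$ are fixed arbitrarily. The protocol is run on this input. Independently, each pair $(b,j)\in I\times[K]$ is \emph{revealed} with probability $1/K$. Let $Y^j$ list the revealed pairs of party $j$ together with their counts, and let $Y=(Y^1,\dots,Y^K)$. The protocol has no access to $Y$. For $J\subseteq[K]$, put
\[
\xi_b^j:=e^{\ii\theta X_b^j},\qquad H:=\sum_{b\in I}\prod_{j\in[K]}\xi_b^j,\qquad\gamma_{b,J}:=\E\bigg|\E\Big[\prod_{j\in J}\xi_b^j\ \Big|\ \Pi,Y\Big]\bigg|^2.
\]
The first lemma bounds what the transcript reveals about $H$ in terms of individual buckets. It does not use privacy.

\begin{lemma}\label{lem:sum}
For every protocol,
$\displaystyle\Var\big(\E[H\mid\Pi]\big)\le\sum_{b\in I}\Big(\gamma_{b,[K]}+K\sum_{j\in[K]}\gamma_{b,[K]\setminus\{j\}}\Big)$.
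\end{lemma}

\begin{lemma}\label{lem:bucket}
If the protocol is $(\eps,1/n)$-DP, then $\gamma_{b,J}=O(\lambda_\eps^{2K}+K/n)$ whenever $|J|\ge K-1$.
\end{lemma}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:few-lb}]
Let the protocol have error $\alpha$. We use $N:=\lfloor n/(2LK)\rfloor=\Omega(n/\log^3n)$ buckets and leave the others empty. Every party will have at most $2L$ users in each bucket, so there are at most $n$ users. By Lemmas~\ref{lem:sum} and~\ref{lem:bucket}, there is a number
\[
\sigma=O\left(K\sqrt N\left(\lambda_\eps^K+\sqrt{K/n}\right)\right)
\]
such that $\Var(\E[H\mid\Pi])\le\sigma^2$ for every $I\subseteq[N]$ and every choice of the counts outside $I$.

\medskip\noindent\textbf{The input distributions.}
Let $P_0:=\rho^{\otimes K}$ be the distribution of the $K$ counts of one bucket, and write $|\bu|$ for the sum of the entries of $\bu$. We have $\viol_\eps(\rho)\le2/n$. By Lemma~\ref{lem:robust} and~\eqref{eq:theta}, $|\chi_\rho(\theta)|$ is bounded away from 1. Hence $e^{\ii\theta|\bu|}$ has variance $1-|\chi_\rho(\theta)|^{2K}=\Omega(1)$ under $P_0$. Choose $g(z)$ to be $\cos(\theta z)$ or $\sin(\theta z)$ so that $g(|\bu|)$ has variance $v=\Omega(1)$ under $P_0$. Define
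\[
h(\bu):=g(|\bu|)-\E_{\bu'\sim P_0}\,g(|\bu'|),\qquad Q:=(1+h/2)P_0,\qquad P_s:=(1-s)P_0+sQ.
\]
Since $|h|\le2$ and $h$ has mean zero, $Q$ is a distribution. Let $\E_s$ and $\Pr_s$ refer to running the protocol when the vectors $X_b=(X_b^1,\dots,X_b^K)$, $b\in[N]$, are drawn independently from $P_s$.

\medskip\noindent\textbf{The transcript changes slowly with $s$.}
We can sample this input by putting each bucket in a set $I$ with probability $1-s$, and then drawing it from $P_0$ if it is in $I$ and from $Q$ otherwise. For any set $E$ of transcripts, the product rule gives
\[
\frac{d}{ds}\Pr\nolimits_s[\Pi\in E]=\frac12\sum_{b\in[N]}\E_s\big[\ind[\Pi\in E]\,h(X_b)\ \big|\ b\in I\big]=\frac1{2(1-s)}\,\E_s\Big[\ind[\Pi\in E]\sum_{b\in I}h(X_b)\Big].
\]
Condition on $I$ and on the counts outside $I$. We are then in the experiment above, and $\sum_{b\in I}h(X_b)$ is the real or imaginary part of $H-\E H$. By Cauchy--Schwarz, the last expectation is at most $\sigma$ in absolute value. So the derivative is at most $\sigma$ in absolute value for $s\le1/2$. For $s:=\frac12\min\{1,1/\sigma\}$, the transcripts under $\Pr_0$ and $\Pr_s$ are therefore within total variation distance $1/2$.

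\medskip\noindent\textbf{The anonymized histogram changes quickly with $s$.}
Let $G:=\sum_{b\in[N]}g(|X_b|)=\sum_{i\in[N]}g(p_i)$ and $\hat G:=\sum_{i\in[N]}g(\hat p_i)$. The function $g$ is $\pi$-Lipschitz, and $G$ has variance at most $N$. Hence both $\E_0|\hat G-\E_0G|$ and $\E_s|\hat G-\E_sG|$ are at most $\pi\alpha+\sqrt N$. On the other hand, $\E_sG-\E_0G=sNv/2$. The two transcripts can be coupled to agree with probability at least $1/2$, so
\[
2(\pi\alpha+\sqrt N)\ge sNv/4.
\]
Lemma~\ref{lem:central} gives $\sqrt N=O(\alpha)$. We conclude that
\[
\alpha=\Omega(sN)=\Omega\left(\min\left\{N,\ \frac{\sqrt N}{K\lambda_\eps^K},\ \frac{\sqrt{Nn}}{K^{3/2}}\right\}\right)=\Omega\left(\frac{\min\{n,\sqrt n/\lambda_\eps^K\}}{\log^3n}\right).\qedhere
\]
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $T$ be the number of rounds, and let $\cF_t$ be the $\sigma$-field generated by $(Y,\Pi_{\le t})$. For complex vectors indexed by $I$, write $\langle\bu,\bw\rangle:=\sum_bu_bw_b$, without conjugation. Let $\bxi^j:=(\xi_b^j)_{b\in I}$ and $Y^{-j}:=(Y^l)_{l\ne j}$. Define the martingales
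\[
\bmm_t^j:=\E[\bxi^j\mid\cF_t],\qquad\bw_t^j:=\Big(\E\Big[\prod_{l\ne j}\xi_b^l\ \Big|\ \cF_t\Big]\Big)_{b\in I},\qquad M_t:=\E[H\mid\cF_t].
\]
The inputs are independent given $Y$, so Fact~\ref{fact:product} applies conditionally on $Y$. It shows that $\bmm_t^j$ is a function of $(Y^j,\Pi_{\le t})$ that changes only when party $j$ speaks. It also shows that $\bw_t^j$ is the coordinatewise product of the vectors $\bmm_t^l$ for $l\ne j$, and that $M_t=\langle\bw_t^j,\bmm_t^j\rangle$ for every $j$. In particular, $\bw_t^j$ is a function of $(Y^{-j},\Pi_{\le t})$.

We claim that every bounded vector $\bu$ that is a function of $(Y^{-j},\Pi_{\le t})$ satisfies
\begin{align}\label{eq:direction}
\E\big|\langle\bu,\bxi^j-\bmm_t^j\rangle\big|^2\le K\,\E\|\bu\|_2^2.
\end{align}
To see this, let $\tilde\xi_b:=K\xi_b^j$ if $(b,j)$ is revealed and $\tilde\xi_b:=0$ otherwise. The variable $\langle\bu,\tilde{\bxi}\rangle$ is $\cF_t$-measurable, and $\langle\bu,\bmm_t^j\rangle$ is the best $\cF_t$-measurable approximation of $\langle\bu,\bxi^j\rangle$ in mean square. So the left side of~\eqref{eq:direction} is at most $\E|\langle\bu,\bxi^j-\tilde{\bxi}\rangle|^2$. Now condition on all the counts, on $\Pi$ and on $Y^{-j}$. This fixes $\bu$, and it is independent of which pairs of party $j$ are revealed. The coordinates of $\bxi^j-\tilde{\bxi}$ are then independent, with mean zero and variance $K-1$. This proves~\eqref{eq:direction}.

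Fix $j$ and consider the potential
\[
V_t:=\E\big|\langle\bw_t^j,\bxi^j-\bmm_t^j\rangle\big|^2.
\]
By~\eqref{eq:direction}, $V_0\le K\,\E\|\bw_0^j\|_2^2$. There are two cases for round $t+1$.
\begin{itemize}
\item \emph{Party $j$ speaks.} Then $\bw_{t+1}^j=\bw_t^j$, so
\[
\langle\bw_t^j,\bxi^j-\bmm_t^j\rangle=\langle\bw_{t+1}^j,\bxi^j-\bmm_{t+1}^j\rangle+(M_{t+1}-M_t).
\]
The first term on the right has mean zero given $\cF_{t+1}$, and the second is $\cF_{t+1}$-measurable. Hence $V_{t+1}=V_t-\E|M_{t+1}-M_t|^2$.
\item \emph{Another party speaks.} Then $\bmm_{t+1}^j=\bmm_t^j$. With $\bu:=\bw_{t+1}^j-\bw_t^j$,
\[
\langle\bw_{t+1}^j,\bxi^j-\bmm_{t+1}^j\rangle=\langle\bw_t^j,\bxi^j-\bmm_t^j\rangle+\langle\bu,\bxi^j-\bmm_t^j\rangle.
\]
Given $\cF_t$, the new message is independent of $\bxi^j$. Thus $\E[\bu\mid\cF_t,\bxi^j]=\E[\bu\mid\cF_t]=0$, and the two terms on the right are orthogonal. Applying~\eqref{eq:direction} at time $t+1$ gives $V_{t+1}\le V_t+K\,\E\|\bw_{t+1}^j-\bw_t^j\|_2^2$.
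\end{itemize}
We sum over the rounds, and use $V_T\ge0$ and the orthogonality of martingale increments:
\[
\sum_{\substack{t:\ j\text{ speaks}\\\text{in round }t+1}}\E|M_{t+1}-M_t|^2\le K\Big(\E\|\bw_0^j\|_2^2+\sum_{t<T}\E\|\bw_{t+1}^j-\bw_t^j\|_2^2\Big)=K\,\E\|\bw_T^j\|_2^2.
\]
The right side equals $K\sum_b\gamma_{b,[K]\setminus\{j\}}$. Summing over $j$ gives
\[
\Var M_T\le\Var M_0+K\sum_b\sum_j\gamma_{b,[K]\setminus\{j\}}.
\]
The variable $M_0=\sum_b\E[\prod_j\xi_b^j\mid Y]$ is a sum of independent terms, and by Jensen's inequality the $b$-th term has second moment at most $\gamma_{b,[K]}$. So $\Var M_0\le\sum_b\gamma_{b,[K]}$. Finally, $\E[H\mid\Pi]=\E[M_T\mid\Pi]$ has variance at most $\Var M_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bucket}]
Conditioning on more information can only increase $\gamma_{b,J}$. It therefore suffices to prove the bound when the counts of all buckets other than $b$ are fixed. Let $\mu^j$ be the posterior of $X_b^j$ given $\Pi$. The counts $X_b^1,\dots,X_b^K$ are independent given $\Pi$, and the choice of revealed pairs is independent of the counts and of $\Pi$. Hence
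\[
\gamma_{b,J}=\E\prod_{j\in J}c_j,\qquad\text{where }c_j:=\frac1K+\Big(1-\frac1K\Big)|\chi_{\mu^j}(\theta)|^2\in[0,1].
\]

Let $P(\tau\mid z):=\Pr[\Pi=\tau\mid X_b^j=z]$. By Bayes' rule,
\[
\E\viol_{\eps+\eta}(\mu^j)=\sum_{z=0}^{2L}\ \sum_{s=\pm1}\ \sum_\tau\big(\rho(z)P(\tau\mid z)-e^{\eps+\eta}\rho(z+s)P(\tau\mid z+s)\big)_+,
\]
where the subtracted term is zero if $z+s\notin\{0,\dots,2L\}$. The two pairs $(z,s)$ of this kind contribute $\rho(0)+\rho(2L)\le2/n$. For every other pair, $e^\eta\rho(z+s)\ge\rho(z)$, so the sum over $\tau$ is at most
\[
\rho(z)\sum_\tau\big(P(\tau\mid z)-e^\eps P(\tau\mid z+s)\big)_+\le\rho(z)/n.
\]
The last step uses $(\eps,1/n)$-DP, averaged over the counts of the other parties. Thus $\E\viol_{\eps+\eta}(\mu^j)\le4/n$.

Let $\beta:=1/K+\lambda_{\eps+\eta}(\theta)^2$. Squaring is 2-Lipschitz on $[0,1]$, so Lemma~\ref{lem:robust} gives $(c_j-\beta)_+\le4\viol_{\eps+\eta}(\mu^j)/\eps$. Replacing the factors $c_j$ by $\min\{c_j,\beta\}$ one at a time, we get
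\[
\gamma_{b,J}\le\beta^{|J|}+\sum_{j\in J}\E(c_j-\beta)_+\le\beta^{|J|}+O(K/n).
\]
By Lemma~\ref{lem:robust} and~\eqref{eq:theta}, $\beta\le\lambda_\eps^2(1+O(1/K))$. So $\beta^{|J|}=O(\lambda_\eps^{2K})$ for $|J|\in\{K-1,K\}$.
\end{proof}

\section{Algorithm in the Many-Party Regime}

For $\bp\in\cI_{\le n}$ and $t>0$, define $\Lambda_\bp(t):=\sum_i(1-e^{-tp_i})$. For $d\in\N$ and a real $S\ge d$, define
\[
\cT_{d,S}:=\left\{\frac k{2^\ell S}\ :\ k\in[d],\ 0\le\ell\le\lceil\log n\rceil\right\}.
\]
Let $M(t):=\E e^{tZ}$ for $Z\sim\Geo(e^{-\eps})$. This function is even and smooth on $(-\eps,\eps)$, so there is a constant $c_0$ with $1\le M(t)\le e^{c_0t^2}$ for $|t|\le\eps/2$. Fix a constant $0<c_1\le\min\{1,\eps/4\}$ with $4c_0c_1^2\le0.1$. The protocol is Algorithm~\ref{alg:many}.

\begin{algorithm}
\caption{ManyParties$_{\eps,n}(\bx^1,\dots,\bx^K)$}\label{alg:many}
\begin{algorithmic}[1]
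\STATE $R\leftarrow c_1\sqrt{\log n/K}$,\quad $d\leftarrow\lfloor0.1\log_7n\rfloor$,\quad $S\leftarrow d/R$.
\STATE Each party $j$ broadcasts $A_b^j\leftarrow x_b^j+\Geo(e^{-\eps})$ for every $b\in[5n]$. Let $A_b\leftarrow\sum_jA_b^j$.
\STATE $\hat\Lambda(t)\leftarrow\sum_b\big(1-e^{-tA_b}/M(t)^K\big)$ for every $t\in\cT_{d,S}$.
\RETURN $\argmin_{\bq\in\cI_{\le n}}\max_{t\in\cT_{d,S}}|\Lambda_\bq(t)-\hat\Lambda(t)|/t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many-alg}
For every $K\ge\log n$, Algorithm~\ref{alg:many} is $\eps$-DP and has error $O(n\sqrt{K/\log^3n})$.
\end{theorem}

The analysis rests on a deterministic statement about how well these values determine a partition.

\begin{lemma}\label{lem:stability}
For all $d\in\N$, $S\ge d$ and $\bp,\bq\in\cI_{\le n}$,
\[
\|\bp-\bq\|_1\le O\left(\frac{nS}{d^2}\right)+O(7^d\log n)\cdot\max_{t\in\cT_{d,S}}\frac{|\Lambda_\bp(t)-\Lambda_\bq(t)|}t.
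\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many-alg}]
Privacy holds because $\Geo(e^{-\eps})\in\cL_\eps$. For utility, note that $R\le c_1$. Hence $S\ge d$, and every $t\in\cT_{d,S}$ satisfies $t\le R\le\eps/4$. The estimate $\hat\Lambda(t)$ has mean $\Lambda_\bp(t)$. Using $e^a-1\le ae^a$,
\[
\Var\hat\Lambda(t)=\sum_be^{-2tx_b}\left(\frac{M(2t)^K}{M(t)^{2K}}-1\right)\le5n\big(e^{4c_0Kt^2}-1\big)\le20c_0nKt^2e^{0.1\log n}=O(Kt^2n^{1.2}).
\]
By the choice of $\bhp$, and since $|\cT_{d,S}|=O(\log^2n)$,
\[
\E\max_t\frac{|\Lambda_{\bhp}(t)-\Lambda_\bp(t)|}t\le2\sum_t\frac{\E|\hat\Lambda(t)-\Lambda_\bp(t)|}t=O(\sqrt Kn^{0.6}\log^2n).
\]
As $7^d\le n^{0.1}$, Lemma~\ref{lem:stability} bounds the error by $O(n/(dR))+O(\sqrt Kn^{0.7}\log^3n)=O(n\sqrt{K/\log^3n})$.
\end{proof}

To prove Lemma~\ref{lem:stability}, we use Timan's pointwise form of Jackson's theorem, together with an interpolation lemma.

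\begin{fact}[Timan; see {\cite[Chapter 8]{DL93}}]\label{fact:timan}
If $F:[0,1]\to\R$ is $A$-Lipschitz and $d\ge1$, then there is a polynomial $P$ of degree at most $d$ such that $|F(y)-P(y)|=O\big(A(\sqrt{y(1-y)}/d+1/d^2)\big)$ for all $y\in[0,1]$. The hidden constant is absolute.
\end{fact}

\begin{lemma}\label{lem:interp}
Let $d,m\in\N$ and $S\ge d$ satisfy $m\le d^2/(200S)$. For any $r_0,\dots,r_m\in[-1,1]$, there is a polynomial $U$ of degree at most $d$ with $|U|\le5$ on $[0,1]$ and $U(1-e^{-x/S})=r_x$ for $x=0,\dots,m$.
\end{lemma}

\begin{proof}
Define $\omega_x\in[0,\pi)$ by $\sin^2(\omega_x/2)=1-e^{-x/S}$. Since $m/S\le1/200$, we have $\omega_m\le\pi/2$. For real $x\in[0,m]$,
\[
\frac{dx}{d\omega}=S\tan(\omega/2)=S\sqrt{e^{x/S}-1}\le\sqrt{2mS}\le d/10.
\]
So the $2m+1$ nodes $0,\pm\omega_1,\dots,\pm\omega_m$ are at distance at least $10/d$ from one another on the circle.

The Fej\'er kernel $\Phi(\omega):=\big(\frac{\sin(d\omega/2)}{d\sin(\omega/2)}\big)^2$ is an even trigonometric polynomial of degree $d-1$. It satisfies $\Phi(0)=1$ and $0\le\Phi(\omega)\le\min\{1,(\pi/(d\omega))^2\}$ for $|\omega|\le\pi$. Consider the matrix $(\Phi(\omega-\omega'))$ indexed by pairs of nodes. Its diagonal entries are 1, and the other entries of each row sum to at most $2\sum_{k\ge1}(\pi/(10k))^2<1/2$. Hence there are unique coefficients $c_{\omega'}$ such that $\sum_{\omega'}c_{\omega'}\Phi(\omega-\omega')$ equals $r_x$ at $\omega=\pm\omega_x$, and they satisfy $|c_{\omega'}|\le2$.

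By uniqueness, this sum is even in $\omega$. It is therefore a polynomial $U$ of degree less than $d$ in $\sin^2(\omega/2)$. At any $\omega$, the nearest node on each side contributes at most 1 to $\sum_{\omega'}\Phi(\omega-\omega')$, and the remaining nodes contribute at most $1/2$ in total. Thus $|U|\le5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $m:=\lfloor d^2/(200S)\rfloor$. If $m=0$, the claim follows from $\|\bp-\bq\|_1\le2n$. So assume that $m\ge1$. Then $d\ge200$, $m\le d$ and $1/m=\Theta(S/d^2)$.

For integers $x\ge0$, let $f(x):=\sum_{r=1}^x\sgn(\phi_{\ge r}(\bp)-\phi_{\ge r}(\bq))$, and extend $f$ linearly between integers. It is 1-Lipschitz, $f(0)=0$, and Observation~\ref{obs:cum} gives
\begin{align}\label{eq:dual}
\|\bp-\bq\|_1=\sum_if(p_i)-\sum_if(q_i).
\end{align}
We split $f$ by scale. For $0\le\ell\le\lceil\log n\rceil$, let $S_\ell:=2^\ell S$, and set
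\[
f_0(x):=f(\min\{x,S_0\}),\qquad f_\ell(x):=f(\min\{x,S_\ell\})-f(\min\{x,S_{\ell-1}\})\quad(\ell\ge1).
\]
Then $f=\sum_\ell f_\ell$ on $[0,n]$. Let $y_\ell(x):=1-e^{-x/S_\ell}\le\min\{1,x/S_\ell\}$. Since $f_\ell$ is 1-Lipschitz and constant beyond $S_\ell$, we can write $f_\ell(x)=F_\ell(y_\ell(x))$, where $F_\ell:[0,1]\to\R$ is $(eS_\ell)$-Lipschitz and $F_\ell(0)=0$. We approximate each $F_\ell$ by a polynomial $P_\ell$ of degree at most $d$.

\medskip\noindent\textbf{Large counts.}
For $\ell\ge1$, the function $F_\ell$ vanishes on $[0,1-e^{-1/2}]$, so $F_\ell(y)/y^2$ is $O(S_\ell)$-Lipschitz. Apply Fact~\ref{fact:timan} to it with degree $d-2$ and multiply by $y^2$. This gives $P_\ell$ with $|F_\ell(y)-P_\ell(y)|=O(S_\ell y^2/d)$. For every $x\ge0$, the total error of these approximations is
\[
O(1/d)\sum_{\ell\ge1}\min\{S_\ell,x^2/S_\ell\}=O(x/d)=O(x/m).
\]

\medskip\noindent\textbf{Small counts.}
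Applied to $F_0$, Fact~\ref{fact:timan} gives a polynomial whose error at $y_0(x)$ is
\[
O\big(\sqrt{xS}/d+S/d^2\big)=O\big(\sqrt{x/m}+1/m\big).
\]
This is $O(1)$ for $x\le m$ and $O(x/m)$ for $x>m$. By Lemma~\ref{lem:interp}, we can cancel the errors at $x=0,\dots,m$ by adding a polynomial of degree at most $d$ that is $O(1)$ on $[0,1]$. The resulting polynomial $P_0$ has error $O(x/m)$ at $y_0(x)$ for every integer $x\ge0$.

\medskip\noindent\textbf{Putting the scales together.}
Both partitions have size at most $n$, so~\eqref{eq:dual} yields
\begin{align}\label{eq:scales}
\|\bp-\bq\|_1\le O(n/m)+\sum_\ell\Big|\sum_iP_\ell(y_\ell(p_i))-\sum_iP_\ell(y_\ell(q_i))\Big|.
\end{align}
Each $P_\ell$ vanishes at 0, so we can write $P_\ell(1-w)=\sum_{k=1}^dc_{\ell,k}(1-w^k)$. Each $P_\ell$ is also $O(S_\ell)$ on $[0,1]$. Hence $P_\ell(1-w)$ has coefficients $O(S_\ell)$ in the basis of Chebyshev polynomials $T_k(2w-1)$. The absolute values of the coefficients of $T_k(2w-1)$ sum to $T_k(3)\le6^k$, so $\sum_k|c_{\ell,k}|=O(6^dS_\ell)$. The $\ell$-th term of~\eqref{eq:scales} is therefore
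\[
\Big|\sum_{k=1}^dc_{\ell,k}\big(\Lambda_\bp(k/S_\ell)-\Lambda_\bq(k/S_\ell)\big)\Big|\le O(6^dS_\ell)\cdot\frac d{S_\ell}\cdot\max_{t\in\cT_{d,S}}\frac{|\Lambda_\bp(t)-\Lambda_\bq(t)|}t.
\]
There are $O(\log n)$ such terms, and $d\,6^d=O(7^d)$.
\end{proof}

\section{Lower Bound in the Many-Party Regime}

\begin{theorem}\label{thm:many-lb}
There is a constant $C=C(\eps)$ such that, for $K\ge C\log n$ and $\delta\le n^{-1.1}$, every $(\eps,\delta)$-DP protocol for $K$ parties has error $\Omega(\min\{n,n\sqrt{K/\log^3n}\})$.
\end{theorem}

The hard inputs are built from the following pair of distributions.

\begin{lemma}\label{lem:moments}
For all integers $m\ge1$ and $L\ge2$, there are distributions $\nu_0$ on the even integers of $[0,mL^2]$ and $\nu_1$ on the odd integers of $[0,mL^2]$ whose first $mL$ moments agree and whose means are at most $14m$.
\end{lemma}

To \emph{scatter} a count $X\le K$ is to give one user to each party in a uniformly random set of $X$ parties. Let $c_\eps:=1/(16e^{\eps+1})$.

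\begin{lemma}\label{lem:scatter}
Let $\nu_0,\nu_1$ be distributions on $\{0,\dots,S\}$ whose first $D$ moments agree, where $S\le\min\{K,\sqrt{c_\eps KD}\}$. Consider any $(\eps,\delta)$-DP protocol in which each party holds one bit. The transcripts obtained by scattering $X\sim\nu_0$ and by scattering $X\sim\nu_1$ are within total variation distance $2^{-D}+O(K\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many-lb}]
Let $D:=\lceil2\log n\rceil$. By monotonicity in $K$, we may assume that $K\le D^3$. Set
\[
m:=\left\lceil4\sqrt{\frac{D^3}{c_\eps K}}\right\rceil,\qquad L:=\left\lceil\frac Dm\right\rceil,\qquad N:=\left\lfloor\frac n{140m}\right\rfloor=\Omega\left(n\sqrt{K/\log^3n}\right).
\]
If $C$ is large enough, then $K\ge D$ and $m\le D/2$. It follows that $L\ge2$, that $mL\ge D$, and that
\[
S:=mL^2\le4D^2/m\le\sqrt{c_\eps KD}\le K.
\]
Take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments}. Under hypothesis $a\in\{0,1\}$, each of $N$ buckets independently draws its count from $\nu_a$ and scatters it. The remaining buckets are empty.

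We pass from one hypothesis to the other by changing one bucket at a time. Once the other buckets are fixed, the protocol is an $(\eps,\delta)$-DP protocol with one bit per party. By Lemma~\ref{lem:scatter}, the transcripts under the two hypotheses are within total variation distance $N(2^{-D}+O(K\delta))=o(1)$.

Suppose that the error is at most $N/10$. Under either hypothesis, Markov's inequality shows that there are more than $n$ users with probability at most $0.1$. It also shows that, on each input with at most $n$ users, $\|\bhp-\bp\|_1\ge N/2$ with probability at most $0.2$. So $\|\bhp-\bp\|_1<N/2$ with probability at least $0.7$.

The entries $p_1,\dots,p_N$ are all even under hypothesis 0 and all odd under hypothesis 1. Hence the event $\sum_{i\in[N]}\mathrm{dist}(\hat p_i,2\Z)<N/2$ has probability at least $0.7$ under hypothesis 0 and at most $0.3$ under hypothesis 1. This contradicts the bound on the total variation distance.
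\end{proof}

We now prove the two lemmas. \v Spalek's dual polynomial~\cite{Spa08} is supported on the squares and the point 2. We add the point 3 as well. This makes the mean bounded, and it makes the signs follow the parity, so that convolutions involve no cancellation.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $V:=\{2,3\}\cup\{k^2:0\le k\le L\}$, which has $L+3$ elements. For $x\in V$, let $w(x):=\prod_{y\in V\setminus\{x\}}(x-y)^{-1}$. By Lagrange interpolation, $\sum_{x\in V}w(x)x^k=0$ for $0\le k\le L+1$. Along the sorted list $0,1,2,3,4,9,16,\dots$, both the sign of $w(x)$ and the parity of $x$ alternate. So if $Z$ takes the value $x\in V$ with probability proportional to $|w(x)|$, then
\begin{align}\label{eq:parity}
\E[(-1)^ZZ^k]=0\qquad\text{for }0\le k\le L+1.
\end{align}
We have $|w(0)|=1/(6\,L!^2)$. For $3\le k\le L$, the product of $|k^2-l^2|$ over $l\in\{0,\dots,L\}\setminus\{k\}$ equals $(L+k)!(L-k)!/2\ge L!^2/2$. Hence
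\[
\Pr[Z=k^2]\le\frac{|w(k^2)|}{|w(0)|}\le\frac{12}{(k^2-2)(k^2-3)}\le\frac{24}{k^4},
\]
and $\E Z\le4+24\sum_{k\ge3}k^{-2}\le14$.

Let $X:=Z_1+\dots+Z_m$ be a sum of independent copies of $Z$. For $k\le mL$, every monomial in the expansion of $X^k$ has degree at most $L$ in some $Z_i$. By~\eqref{eq:parity} and independence, $\E[(-1)^XX^k]=0$ for $0\le k\le mL$. The case $k=0$ shows that $X$ is even with probability $1/2$. The other cases then show that the laws $\nu_0$ and $\nu_1$ of $X$ given its parity share their first $mL$ moments. Both means equal $\E X\le14m$.
\end{proof}

For the second lemma, let $\RR(\bz\mid\bu)$ denote randomized response on $\{0,1\}^K$ in which each bit is independently kept with probability $\kappa/(\kappa+1)$ and flipped otherwise, where $\kappa:=4e^\eps$. We use the following version of a theorem of Kairouz et al.~\cite{KOV14}. It allows $\delta>0$ and is proved in Appendix~\ref{app:rr}.

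\begin{lemma}\label{lem:rr}
For every $(\eps,\delta)$-DP protocol with one bit per party, there is a randomized post-processing of $\RR$ whose output is within total variation distance $O(K\delta)$ of the transcript on every input.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scatter}]
By Lemma~\ref{lem:rr}, it suffices to show that the two output distributions of $\RR$ are within distance $2^{-D}$. We can write
\[
\frac{\RR(\bz\mid\bu)}{\RR(\bz\mid\mathbf0)}=\prod_{j\in[K]}(1+u^j\zeta_j),
\]
where $1+\zeta_j\in\{\kappa,1/\kappa\}$ is the likelihood ratio of the bit $z^j$. Under $\RR(\cdot\mid\mathbf0)$, the $\zeta_j$ are independent, with mean zero and variance at most $\kappa$.

If $\bu$ is obtained by scattering $X$, then for every set $J$ of $k$ parties,
\[
\E\prod_{j\in J}u^j=\E\binom Xk\Big/\binom Kk\in[0,(S/K)^k].
\]
Let $\Delta_k$ be the difference between the values of this expectation under $\nu_0$ and $\nu_1$. Then $|\Delta_k|\le(S/K)^k$, and $\Delta_k=0$ for $k\le D$. The two output densities with respect to $\RR(\cdot\mid\mathbf0)$ differ by $\sum_J\Delta_{|J|}\prod_{j\in J}\zeta_j$. The terms of this sum are orthogonal. By Cauchy--Schwarz, the squared $\ell_1$-distance between the two distributions is at most
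\[
\sum_{k>D}\binom Kk\kappa^k\left(\frac SK\right)^{2k}\le\sum_{k>D}\left(\frac{e\kappa S^2}{Kk}\right)^k\le\sum_{k>D}4^{-k}\le4^{-D}.\qedhere
\]
\end{proof}

\section{Discussion and Open Questions}

Theorem~\ref{thm:main} describes the optimal error for constant $\eps$ over the whole range from one curator to $n$ of them. Several finer questions remain.
\begin{itemize}
\item \textbf{The First Threshold.} Our bounds are tight up to a constant factor only for $K\ge C\log n$. For $K^*\le K\le C\log n$, they place the error between $\Omega(n/\log^3n)$ and $O(n/\log n)$. Is it already $\Theta(n/\log n)$ at $K=(1+o(1))K^*$?
\item \textbf{Non-Constant $\eps$.} The base $\lambda_\eps$ is exact for each $\eps$, but we have not optimized how the remaining factors depend on $\eps$. These factors matter when $K$ is constant and $\eps$ is polynomially small in $n$.
\item \textbf{Computation.} We have not addressed running time. It would be useful to have an explicit description of the extremal distributions in~\eqref{eq:lambda}. The simple distributions in Appendix~\ref{app:lambda} match the asymptotics of $\lambda_\eps$ as $\eps\to0$ and as $\eps\to\infty$.
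\item \textbf{Smaller Coalitions.} Suppose that the parties have private channels and that privacy is required only against coalitions that miss at least $h$ parties. Grouping the parties into blocks of size at least $h$ shows that our lower bounds hold with $K$ replaced by $\lfloor K/h\rfloor$. Is $\lambda_\eps$ still the right base when $h>1$?
\end{itemize}

\appendix

\section{Properties of $\lambda_\eps$}\label{app:lambda}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $\bar\mu(z):=\sup_ye^{-\eps|y-z|}\mu(y)$. Then $\bar\mu\ge\mu$ and $\bar\mu(z)\le e^\eps\bar\mu(z\pm1)$. For $y<z$, telescoping gives
\[
e^{-\eps(z-y)}\mu(y)-\mu(z)=\sum_{a=y}^{z-1}e^{-\eps(z-a)}\big(\mu(a)-e^\eps\mu(a+1)\big),
\]
and a symmetric identity holds for $y>z$. Hence
\[
\bar\mu(z)-\mu(z)\le\sum_{a<z}e^{-\eps(z-a)}\big(\mu(a)-e^\eps\mu(a+1)\big)_++\sum_{a>z}e^{-\eps(a-z)}\big(\mu(a)-e^\eps\mu(a-1)\big)_+.
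\]
Summing over $z$, the added mass $\Delta:=\sum_z(\bar\mu(z)-\mu(z))$ is at most $\viol_\eps(\mu)/(e^\eps-1)\le\viol_\eps(\mu)/\eps$. Since $\bar\mu/(1+\Delta)\in\cL_\eps$,
\[
|\chi_\mu(\theta)|\le(1+\Delta)\lambda_\eps(\theta)+\Delta\le\lambda_\eps(\theta)+2\Delta.
\]
This is the first claim. The second follows because every $\mu\in\cL_{\eps+\eta}$ has $\viol_\eps(\mu)\le2(1-e^{-\eta})\le2\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
\textbf{Lower bounds.} With $a=e^{-\eps}$, the characteristic function of $\Geo(a)$ is
\[
\frac{(1-a)^2}{1-2a\cos\theta+a^2}\ge\tanh^2(\eps/2).
\]
For the second bound, fix $\theta$ and $0<\eta<\eps$. Let $w$ be the mass function of $\Geo(e^{-\eta})$, and let $c:=\tanh((\eps-\eta)/2)$. For a phase $\omega$, put
\[
w_\omega(z):=w(z)\big(1+c\cdot\sgn\cos(\theta z+\omega)\big).
\]
After normalization, $w_\omega$ lies in $\cL_\eps$. If $\omega$ is uniform in $[0,2\pi)$, then $\E\sum_zw_\omega(z)=1$ and $\E\sum_zw_\omega(z)\cos(\theta z+\omega)=2c/\pi$. So for some $\omega$, the ratio of the second sum to the first is at least $2c/\pi$. This gives $\lambda_\eps(\theta)\ge2c/\pi$, and we let $\eta\to0$.

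These two bounds give $\lambda_\eps\ge(1-o(1))\eps/\pi$ as $\eps\to0$ and $1-\lambda_\eps\le4e^{-\eps}$.

\medskip\noindent\textbf{Upper bounds.} Fix an odd $q\ge3$ and let $\theta:=\pi-\pi/q$, so that $e^{\ii\theta}$ is a primitive $q$-th root of unity. Reduce $\mu\in\cL_\eps$ modulo $q$. This preserves $\chi_\mu(\theta)$, and the masses of cyclically adjacent residues are within a factor $e^\eps$ of each other.

For $q=3$, all three residues are adjacent. Up to permutation, the extreme distributions are proportional to $(e^\eps,1,1)$ and $(e^\eps,e^\eps,1)$. By convexity, $|\chi_\mu(\theta)|\le(e^\eps-1)/(e^\eps+2)$.

Next let $\eps\to0$ with $q$ fixed. Every residue has mass $(1+o(1))/q$, so adjacent masses differ by at most $(1+o(1))\eps/q$. Therefore
\[
|1-e^{\ii\theta}|\,|\chi_\mu(\theta)|=\Big|\sum_{z\in\Z_q}\big(\mu(z)-\mu(z-1)\big)e^{\ii\theta z}\Big|\le(1+o(1))\,\eps\cdot\max_\omega\frac1q\sum_{z\in\Z_q}|\cos(\theta z+\omega)|.
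\]
As $q\to\infty$, the maximum tends to $2/\pi$ and $|1-e^{\ii\theta}|$ tends to 2. Hence $\limsup_{\eps\to0}\lambda_\eps/\eps\le1/\pi$.

Finally let $\eps\to\infty$ with $q$ fixed. We have
\[
1-|\chi_\mu(\theta)|^2=\sum_{z,z'\in\Z_q}\mu(z)\mu(z')\big(1-\cos(\theta(z-z'))\big).
\]
It suffices to consider $\mu$ for which this is at most $8e^{-\eps}$. Then one residue has mass $1-o(1)$, and each of its two neighbors has mass at least $(1-o(1))e^{-\eps}$. So the sum is at least $(4-o(1))(1-\cos\theta)e^{-\eps}$, and $1-|\chi_\mu(\theta)|$ is at least half of that. Letting $q\to\infty$ gives $\liminf_{\eps\to\infty}e^\eps(1-\lambda_\eps)\ge4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rr}}\label{app:rr}

We first remove $\delta$ by letting the parties abort. Transformations from approximate to pure DP in the local model appear in~\cite{BNS19}. The second step is the argument of~\cite{KOV14}.

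\begin{proof}[Proof of Lemma~\ref{lem:rr}]
\textbf{Removing $\delta$.} We use the factorization~\eqref{eq:rect}. For a party $j$ and a bit $u$, let $E_{j,u}$ be the set of transcripts that have a prefix $\tau$ with $a_j(\tau,u)>2e^\eps a_j(\tau,1-u)$. Fix the bits of the other parties. Summing over the minimal such prefixes, and then using privacy,
\[
2e^\eps\Pr[E_{j,u}\mid u^j=1-u]\le\Pr[E_{j,u}\mid u^j=u]\le e^\eps\Pr[E_{j,u}\mid u^j=1-u]+\delta.
\]
So $E_{j,u}$ has probability at most $\delta$ when $u^j=1-u$, and at most $2\delta$ when $u^j=u$.

Call a partial transcript \emph{good} if all of its prefixes $\tau$ satisfy $a_j(\tau,u)\le2e^\eps a_j(\tau,1-u)$ for all $j$ and $u$. A message of party $j$ changes only $a_j$. Hence, on every input, the probability that the transcript stops being good at a message of party $j$ is at most $3\delta$.

We modify the protocol as follows. Suppose that the current transcript $\tau$ is good and that party $j$ is to speak. Let $\beta_u(\tau)$ be the probability that its next message makes the transcript not good when its bit is $u$. Let $\beta:=\max\{\beta_0(\tau),\beta_1(\tau)\}$. The party first aborts with probability $\beta$. Otherwise it draws its message. It sends the message if the transcript stays good, and aborts if not. An abort is announced and ends the protocol.

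For both values of the bit, the probability of aborting in this round lies in $[\beta,2\beta]$, and the probability of every message that keeps the transcript good is multiplied by $1-\beta$. Thus the factors $a_j'$ of the new protocol satisfy
\begin{align}\label{eq:pure}
a_j'(\tau,u)\le4e^\eps a_j'(\tau,1-u)=\kappa\,a_j'(\tau,1-u)
\end{align}
for every transcript $\tau$, party $j$ and bit $u$.

The two protocols can be coupled to agree unless there is an abort. Fix an input $\bu$, and let $\bu'$ be $\bu$ with bit $j$ flipped. Good transcripts satisfy $\Pr[\tau\mid\bu]\le2e^\eps\Pr[\tau\mid\bu']$ in the original protocol. Summing over the good $\tau$ at which party $j$ speaks, the probability that this party aborts is at most
\[
2\sum_\tau\Pr[\tau\mid\bu]\,\beta_{u^j}(\tau)+4e^\eps\sum_\tau\Pr[\tau\mid\bu']\,\beta_{1-u^j}(\tau)\le(2+4e^\eps)\cdot3\delta.
\]
Summing over $j$ bounds the total variation distance by $O(K\delta)$.

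\medskip\noindent\textbf{Simulation from randomized response.} By~\eqref{eq:pure}, each vector $(a_j'(\tau,0),a_j'(\tau,1))$ is a non-negative combination of $(\kappa,1)$ and $(1,\kappa)$. Multiplying over $j$, we find numbers $c(\tau,\bz)\ge0$ such that the new protocol satisfies
\[
\Pr[\tau\mid\bu]=\sum_{\bz\in\{0,1\}^K}c(\tau,\bz)\RR(\bz\mid\bu)\qquad\text{for all }\bu.
\]
Summing over complete transcripts gives $\sum_\bz\big(\sum_\tau c(\tau,\bz)\big)\RR(\bz\mid\bu)=1$ for all $\bu$. The matrix $\RR$ is invertible, so $\sum_\tau c(\tau,\bz)=1$ for every $\bz$. The required post-processing maps $\bz$ to $\tau$ with probability $c(\tau,\bz)$.
\end{proof}

\end{document}
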